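# Exact Termination of the Hybrid Algorithm for Convex Semidefinite Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Laue's hybrid algorithm alternates a greedy rank-1 update with local minimization of a low-rank factor. Its original guarantee is an error of $O(1/k)$ after $k$ iterations. We prove that after $\lceil4\kappa r\rceil$ iterations it is at least as good as every matrix of rank $r$, with no error term, where $\kappa$ is a restricted condition number. In particular, it finds an optimum of rank $r$ exactly. The bound is tight up to a factor of four, and neither of the two steps achieves it alone. The same argument removes the logarithms from the classical bounds for orthogonal matching pursuit. It also answers, for $p\ge2$, Temlyakov's question on greedy trigonometric approximation in $L_p$.

## 1. Introduction

The subject of this paper is the problem

$$\min\ f(X)\quad\text{s.t.}\quad X\succeq0, \tag{1}$$

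where $f$ is a differentiable convex function of a symmetric $n\times n$ matrix. Laue (2012) proposed to store $X=VV^T$, append one column to $V$ by the rule of Hazan (2008), improve all columns with a local solver, and repeat. In his experiments this needed a much smaller rank than a competing greedy method. His analysis, however, uses only that the local solver does no harm. It leaves open what is gained by combining the two steps.

We show that the combination is an exact method. If $f$ has restricted condition number $\kappa$, then the $k$-th iterate of the unmodified algorithm satisfies

$$f(X_k)\ \le\ \min\{f(Y): Y\succeq0,\ \operatorname{rank}Y\le r\}\qquad\text{whenever } k\ge4\kappa r .$$

The bound involves no accuracy parameter, no dimension, no eigenvalue of $Y$ and no complementarity assumption. The algorithm need not know $r$ or $\kappa$, and the local solver need only return a first-order stationary point.

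### 1.1. Related Work

Table 1 lists bounds on the rank needed to reach $f(Y)+\varepsilon$ for a matrix $Y$ of rank $r$. Each earlier bound either diverges as $\varepsilon\to0$ or is quadratic in $\kappa$.

*Table 1. Rank guarantees. Inside logarithms, $\varepsilon$ is relative to the initial error.*

| Method | Rank |
|---|---|
| Frank-Wolfe and hybrid (Hazan, 2008; Laue, 2012) | $O(1/\varepsilon)$ |
| GECO (Shalev-Shwartz et al., 2011), as analyzed by Axiotis & Sviridenko (2021) | $O(\kappa r\log\frac1\varepsilon)$ |
| Hard thresholding (Jain et al., 2014) | $O(\kappa^2r)$ |
| Adaptive regularization (Axiotis & Sviridenko, 2022) | $O(\kappa r+r\log\frac1\varepsilon)$ |
| Hybrid, this paper | $\lceil4\kappa r\rceil$, with $\varepsilon=0$ |

Local minimization of $f(VV^T)$ goes back to Burer & Monteiro (2003). If the optimum has rank $r$, every second-order critical point is optimal once $V$ has at least $r$ and more than $(\kappa-1)^2r/4$ columns. The square cannot be avoided (R. Zhang, 2021; 2022). McRae & Zhang (2026) treat the trace-norm regularized case. Several Frank-Wolfe variants converge linearly under growth conditions (Allen-Zhu et al., 2017; Garber, 2026; Qi et al., 2026).

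Algorithms close to Laue's appear in Journée et al. (2010), X. Zhang et al. (2012), Li et al. (2021) and Aguirre et al. (2026). Denoyelle et al. (2020) prove that an analogous method over measures terminates on nondegenerate instances, without an explicit bound.

For sparse vectors, greedy selection is known to need at most $O(\kappa s\log\frac1\varepsilon)$ steps to compete with $s$-sparse vectors (Natarajan, 1995; Shalev-Shwartz et al., 2010). Axiotis & Sviridenko (2020) designed a different algorithm to reach sparsity $O(\kappa s)$. The work closest to ours is T. Zhang (2011). He shows that $O(\kappa s\log\kappa)$ greedy steps suffice, up to an error governed by the gradient at the comparator. Somani et al. (2018) give a lower bound of order $\kappa s$.

We take from T. Zhang the idea that large coefficients of the comparator cannot stay missing once the error is small. Using stationarity to project out the range of the iterate is standard in landscape analysis, see Bhojanapalli et al. (2016). The new ingredient is Lemma 8, which charges each eigenvalue of $Y$ the same number of iterations regardless of its size.

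**Organization of the Paper** Section 2 recalls the algorithm and states its guarantees. Section 3 gives three applications. Section 4 contains all proofs, a version with inexact local minimization, and the lower bounds.

## 2. The Hybrid Algorithm

We write $A\bullet B=\operatorname{Tr}(A^TB)$, use $\|\cdot\|$ for the Euclidean and Frobenius norms, and put

$$\lambda(X)=\max\{0,\lambda_{\max}(-\nabla f(X))\}.$$

---

**Algorithm 1** Hybrid Algorithm (Laue, 2012)

Start with the empty factor $V_0$. Write $X_i=V_iV_i^T$ and $\lambda_i=\lambda(X_i)$.

**for** $i=0,1,\dots$ **while** $\lambda_i>0$

1. *Rank-1 update.* Compute a unit leading eigenvector $v_i$ of $-\nabla f(X_i)$. Minimize $f(\alpha X_i+\beta v_iv_i^T)$ over $\alpha,\beta\ge0$, and set $V=[\sqrt\alpha\,V_i,\sqrt\beta\,v_i]$.
2. *Nonlinear update.* Starting from $V$, minimize $f(VV^T)$ locally. Call the result $V_{i+1}$.

---

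We require only that the nonlinear update does not increase $f$ and ends at a *stationary* point, meaning $\nabla f(X_{i+1})V_{i+1}=0$. Saddle points are allowed. If the algorithm stops, all later iterates are taken equal to the last one. Note that $\operatorname{rank}X_i\le i$.

Fix a number of iterations $k\ge1$ and a comparator $Y\succeq0$. We use the following two conditions, for all $X\succeq0$ of rank less than $k$, all unit vectors $v$ and all $\beta\ge0$:

$$f(X+\beta vv^T)\le f(X)+\beta\,v^T\nabla f(X)v+\tfrac L2\beta^2, \tag{2}$$

$$f(Y)\ge f(X)+\nabla f(X)\bullet(Y-X)+\tfrac\mu2\|Y-X\|^2 . \tag{3}$$

Here $0<\mu\le L$ and $\kappa=L/\mu$. Condition (2) is smoothness in rank-1 directions. Restricted strong convexity of order $k+r$ gives (3) for all $Y$ of rank at most $r$.

**Theorem 1.** *Assume (2) and (3), and let $r\ge0$ be an integer.*

*(a) If $\operatorname{rank}Y\le r$ and $k\ge4\kappa r$, then $f(X_k)\le f(Y)$.*

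*(b) Let $Y$ have any rank, and let $t$ be the sum of its eigenvalues other than the $r$ largest. If $k>4\kappa r$, then*

$$f(X_k)-f(Y)\le\frac{2Lt^2}{k-4\kappa r}.$$

For $r=0$, part (b) is the familiar rate $2L\operatorname{Tr}(Y)^2/k$, and convexity suffices in place of (3). The theorem says that each eigenvalue can be deleted from this trace at a price of $4\kappa$ iterations.

To reach the optimum, strong convexity can be weakened to quadratic growth.

**Theorem 2.** *Let $X^*$ be a solution of (1) of rank $r$. Assume (2), and assume $f(X)-f(X^*)\ge\frac\mu2\|X-X^*\|^2$ for all $X\succeq0$ of rank at most $k$. If $k\ge16\kappa r$, then $X_k=X^*$.*

Exact eigenvectors are not needed. If $-v_i^T\nabla f(X_i)v_i\ge\theta\lambda_i$ for some $\theta\in(0,1]$, both theorems hold with $L/\theta^2$ in place of $L$.

## 3. Applications

The results of this section are proved in Section 4.4.

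### 3.1. Rank-Constrained Matrix Problems

Let $g$ be a differentiable function of a rectangular matrix, let $\tau\ge0$, and let $\|\cdot\|_*$ be the trace norm. Following Laue, run Algorithm 1 on the lifted function

$$f(\hat X)=g(X)+\tfrac\tau2\operatorname{Tr}\hat X,\qquad \hat X=\begin{pmatrix}A&X\\X^T&B\end{pmatrix}.$$

This function is not strongly convex, but the bound survives with the same constant.

**Theorem 3.** *Suppose that for every $X$ of rank less than $k$, the quantity $g(M)-g(X)-\nabla g(X)\bullet(M-X)$ is at most $\frac L2\|M-X\|^2$ when $M-X$ has rank one, and at least $\frac\mu2\|M-X\|^2$ when $\operatorname{rank}M\le r$. If $k\ge4\kappa r$, then the off-diagonal block $X_k$ of the $k$-th iterate satisfies*

$$g(X_k)+\tau\|X_k\|_*\le\min_{\operatorname{rank}M\le r}\ \big(g(M)+\tau\|M\|_*\big).$$

An example is weighted low-rank approximation with weights between $1$ and $\kappa$. For arbitrary data, the iterate of rank at most $\lceil4\kappa r\rceil$ fits at least as well as the best matrix of rank $r$.

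### 3.2. Trace-Constrained Problems

For sparse PCA, Laue handles the domain $S_1=\{X\succeq0:\operatorname{Tr}X=1\}$ by running the algorithm on $f(X/\operatorname{Tr}X)$. We start this variant at a stationary point $X_1$ of rank one and normalize all iterates to trace one. The curvature constant $C_f$ of his analysis satisfies

$$f(X+\beta(Z-X))\le f(X)+\beta\nabla f(X)\bullet(Z-X)+\beta^2C_f$$

for all $X,Z\in S_1$ and $\beta\in[0,1]$.

**Theorem 4.** *Let $Y\in S_1$ have rank $r$. Assume (3), with $0<\mu\le2C_f$, for all $X\in S_1$ of rank less than $k$. If $k\ge2+8C_fr/\mu$, then $f(X_k)\le f(Y)$.*

### 3.3. Sparse Approximation

The vector form of Algorithm 1 is orthogonal matching pursuit. Starting from $x_0=0$, it selects a coordinate with the largest absolute partial derivative and then minimizes over all coordinates selected so far.

**Theorem 5.** *Let $g:\mathbb R^d\to\mathbb R$ be differentiable, $L$-smooth along each coordinate, and $\mu$-strongly convex on each coordinate subspace of dimension at most $k+s$. If $k\ge4\kappa s$, then $g(x_k)\le g(y)$ for every $s$-sparse vector $y$.*

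This removes the factor $\log\frac1\varepsilon$ from the bound of Shalev-Shwartz et al. (2010). It removes both the factor $\log\kappa$ and the error term from that of T. Zhang (2011).

The counterpart in a Banach space is the weak Chebyshev greedy algorithm. Let $z$ be the target, $x_i$ the current approximant with $x_0=0$, and $F_i$ the norming functional of $z-x_i$. The algorithm selects a normalized dictionary element on which $|F_i|$ is at least $\theta$ times its supremum over the dictionary. Then $x_{i+1}$ is the best approximation of $z$ from the span of the selected elements.

Temlyakov (2003, Open Problem 7.1) asked whether, for the trigonometric system in $L_p$, $O(s)$ steps achieve the best $s$-term error up to a constant. He later proved this with $O(s\log s)$ steps for $2\le p<\infty$ (Temlyakov, 2014). In that range the answer is yes.

**Theorem 6.** *Let $2\le p<\infty$, and let $(\psi_j)$ be a real orthonormal system on a probability space with $\|\psi_j\|_p\le B$. Use the dictionary $(\psi_j/\|\psi_j\|_p)$. For every real $z\in L_p$ and every $k\ge36B^2(p-1)s/\theta^2$,*

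$$\|z-x_k\|_p\le2\inf\{\|z-y\|_p: y\text{ is a combination of }s\text{ of the }\psi_j\}.$$

For the real trigonometric system on the circle one can take $B^2=2$.

## 4. Analysis

### 4.1. The Duality Gap at a Stationary Point

At a stationary point, the usual duality gap bounds $f(X)-f(Y)$ by $\lambda(X)\operatorname{Tr}Y$. In fact only the part of $Y$ outside the range of $X$ contributes, and that same part keeps $X$ away from $Y$.

Let $P$ be the orthogonal projector onto the range of $X$, and put $\gamma(X)=\|\nabla f(X)P\|$. Stationarity means $\gamma(X)=0$. Write $Y=\sum_j\sigma_ju_ju_j^T$ with orthonormal $u_j$ and $\sigma_1\ge\sigma_2\ge\dots\ge0$.

**Lemma 7.** *For every $X\succeq0$ there are numbers $s_j\in[0,1]$ such that*

$$\nabla f(X)\bullet(X-Y)\le\lambda(X)\sum_js_j\sigma_j+\sqrt2\,\gamma(X)\|X-Y\|$$

*and*

$$\|X-Y\|^2\ge\sum_js_j\sigma_j^2 .$$

*Proof.* Put $G=\nabla f(X)$, $Q=I-P$ and $s_j=\|Qu_j\|^2$. Since $QX=0$,

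$$QGQ\bullet(X-Y)=\sum_j\sigma_j(Qu_j)^T(-G)(Qu_j)\le\lambda(X)\sum_js_j\sigma_j .$$

The remainder $G-QGQ=GP+PGQ$ is a sum of two mutually orthogonal terms, each of norm at most $\gamma(X)$. The Cauchy-Schwarz inequality gives the first claim. For the second,

$$\|X-Y\|^2\ge\|Q(X-Y)\|^2=\|QY\|^2=\sum_js_j\sigma_j^2 .\qquad\square$$

With $t=\sum_{j>r}\sigma_j$, define

$$\Phi_\mu(\lambda)=t\lambda+\sum_{j\le r}\max\Big\{0,\ \lambda\sigma_j-\tfrac\mu2\sigma_j^2\Big\}. \tag{4}$$

At a stationary point where (3) holds, Lemma 7 yields the sharpened gap

$$f(X)-f(Y)\le\sum_js_j\Big(\lambda(X)\sigma_j-\tfrac\mu2\sigma_j^2\Big)\le\Phi_\mu(\lambda(X)). \tag{5}$$

### 4.2. Runtime and Termination Analysis

The usual next step would bound each summand in (4) by $\lambda^2/(2\mu)$, which leads to a linear rate. But a fixed $\sigma_j$ comes close to that bound only when $\lambda$ is of order $\mu\sigma_j$. We therefore keep the $\sigma_j$ fixed and integrate over $\lambda$.

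**Lemma 8.** *Let $\Phi=\Phi_\mu$ be any function of the form (4) with $t,\sigma_j\ge0$. Let $k\ge1$ and $h_0\ge\dots\ge h_k>0$. Suppose that $\lambda_i\ge0$ and $h_i\le\Phi(\lambda_i)$ for $i<k$. Then these $\lambda_i$ are positive, and*

$$\sum_{i<k}\frac{h_i-h_{i+1}}{\lambda_i^2}<\frac{2r}\mu+\frac{t^2}{h_k}. \tag{6}$$

*Proof.* On $[0,\infty)$ the function $\Phi$ is nonnegative, convex and piecewise linear. It vanishes at $0$, but not identically. Hence each $h>0$ has a unique preimage $\Lambda(h)>0$, and $\Lambda$ is increasing. For $0<h\le h_i$ we have $\Lambda(h)\le\lambda_i$. With $a=\Lambda(h_k)$, the sum in (6) is therefore at most

$$\int_{h_k}^{h_0}\frac{dh}{\Lambda(h)^2}<\int_{h_k}^\infty\frac{dh}{\Lambda(h)^2}=\int_a^\infty\frac{\Phi'(\lambda)}{\lambda^2}\,d\lambda .$$

Let $\phi_j$ be the $j$-th summand in (4). It is identically zero if $\sigma_j=0$. Otherwise

$$\int_0^\infty\frac{\phi_j'(\lambda)}{\lambda^2}\,d\lambda=\int_{\mu\sigma_j/2}^\infty\frac{\sigma_j}{\lambda^2}\,d\lambda=\frac2\mu ,$$

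whatever the size of $\sigma_j$. The part of this integral over $[0,a]$ is at least $\phi_j(a)/a^2$. Since $\sum_j\phi_j(a)=h_k-ta$, we obtain

$$\int_a^\infty\frac{\Phi'(\lambda)}{\lambda^2}\,d\lambda\le\frac ta+\frac{2r}\mu-\frac{h_k-ta}{a^2}=\frac{2r}\mu+\frac{2t}a-\frac{h_k}{a^2}\le\frac{2r}\mu+\frac{t^2}{h_k}.\qquad\square$$

*Proof of Theorem 1.* Put $h_i=f(X_i)-f(Y)$ and suppose that $h_k>0$. All iterates, including $X_0=0$, are stationary. So (5) gives $0<h_i\le\Phi_\mu(\lambda_i)$ for $i<k$, and in particular the algorithm has not stopped.

The rank-1 update does at least as well as the choice $\alpha=1$, $\beta=\lambda_i/L$. The nonlinear update does not increase $f$. By (2),

$$h_i-h_{i+1}\ge\frac{\lambda_i^2}{2L}. \tag{7}$$

Lemma 8 now gives

$$k<4\kappa r+\frac{2Lt^2}{h_k}.$$

Rearranging proves (b). In (a) we have $t=0$, and the inequality contradicts $k\ge4\kappa r$. $\square$

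With an approximate eigenvector, the choice $\beta=\theta\lambda_i/L$ gives (7) with $L/\theta^2$ in place of $L$, and nothing else changes. Note also that the algorithm can compute the left side of (6). Once it reaches $2r/\mu$, the iterate is certified to be as good as every matrix of rank $r$ that satisfies (3).

*Proof of Theorem 2.* Take $Y=X^*$, so that $t=0$. By convexity and Lemma 7, $h_i\le\lambda_i\sum_js_j\sigma_j$. By quadratic growth and Lemma 7, $h_i\ge\frac\mu2\sum_js_j\sigma_j^2$. Subtracting the second inequality from twice the first gives $h_i\le\Phi_\mu(2\lambda_i)$.

If $h_k>0$, then (7) and Lemma 8, applied to the numbers $2\lambda_i$, give $k/(8L)<2r/\mu$. This contradicts $k\ge16\kappa r$. Hence $h_k=0$, and quadratic growth forces $X_k=X^*$. $\square$

A local solver reaches stationarity only in the limit. The next result replaces stationarity by a relative test and bounds the total work.

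**Theorem 9.** *Assume (2) and (3), with $\operatorname{rank}Y\le r$ and $k=\lceil16\kappa r\rceil$. Let each nonlinear update be a descent method that ends at a point with*

$$\gamma(X)^2\le\lambda(X)^2/(8\kappa). \tag{8}$$

*Then $f\le f(Y)$ after at most $k$ rank-1 updates.*

*Suppose also that $\nabla f$ is $L'$-Lipschitz on the cone, with $L'\ge\mu$. Let the $i$-th nonlinear update repeat $X\leftarrow\Pi_i(X-\nabla f(X)/(2L'))$ until (8) holds, where $\Pi_i$ returns a nearest positive semidefinite matrix of rank at most $i$. Then, for $0<\varepsilon\le h_0/2$, a value at most $f(Y)+\varepsilon$ is reached within $O(\kappa r\frac{L'}\mu\log\frac{h_0}\varepsilon)$ such steps in total.*

*Proof.* Combine (3) and Lemma 7 with the inequality $\sqrt2\gamma d\le\frac\mu4d^2+\frac2\mu\gamma^2$. For every $X\succeq0$ of rank less than $k$ this gives

$$f(X)-f(Y)\le\Phi_{\mu/2}(\lambda(X))+2\gamma(X)^2/\mu . \tag{9}$$

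Let $\tilde h_i=h_i-\lambda_i^2/(4L)$ for $i<k$. Let $\tilde h_k$ be the error just after the $k$-th rank-1 update. By (8) and (9), $\tilde h_i\le\Phi_{\mu/2}(\lambda_i)$ for $i<k$. In particular $h_i\le0$ if the algorithm stops early. By (7), $\tilde h_i-\tilde h_{i+1}\ge\lambda_i^2/(4L)$. If $\tilde h_k>0$, Lemma 8 gives $k/(4L)<4r/\mu$, a contradiction.

Now consider one step from $X$ to $X'$, and put $D=X'-X$. Since $X$ is a candidate in the projection, $\nabla f(X)\bullet D+L'\|D\|^2\le0$. Hence $f(X')\le f(X)-\frac{L'}2\|D\|^2$. The projection keeps a set of eigenpairs, so $\nabla f(X)+2L'D$ annihilates the range of $X'$. Thus $\gamma(X')\le3L'\|D\|$, and

$$f(X)-f(X')\ge\gamma(X')^2/(18L').$$

If (8) fails at $X'$, then (9) and $\Phi_{\mu/2}(\lambda)\le r\lambda^2/\mu$ give

$$f(X')-f(Y)\le(8\kappa r+2)\gamma(X')^2/\mu .$$

While the error is positive, such a step divides it by at least $1+\mu/(18L'(8\kappa r+2))$. At most $k$ steps end with (8) satisfied. $\square$

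### 4.3. Lower Bounds

The order $\kappa r$ is necessary even for strongly convex quadratics, and even when every iterate is a true local minimum. As in the lower bounds for sparse vectors (Somani et al., 2018), the construction offers many directions that look slightly better than the right ones.

**Theorem 10.** *For all integers $r,q\ge1$ there is a quadratic $f$ with Hessian spectrum in $[1,19q]$ and a minimizer of rank $r$ such that the following holds. If the nonlinear update leaves local minima unchanged, then none of $X_0,\dots,X_{qr}$ is optimal.*

*Proof.* Let $n=r+qr$, $w=9q$, $Y=\operatorname{diag}(I_r,0)$ and $D=2I-Y$. Write $X_{11}$ for the leading $r\times r$ block, and set

$$f(X)=\tfrac12\|X_{11}-I_r\|^2+\tfrac w2\big(\|X\|^2-\|X_{11}\|^2\big)+\tfrac1r(D\bullet X-r)^2 .$$

The unique minimizer is $Y$. The Hessian lies between $1$ and $w+\frac2r\|D\|^2=17q+2\le19q$.

Let $Z\succeq0$ have rank at most $i\ge1$, and put $T=\operatorname{Tr}Z$ and $u=\operatorname{Tr}Z_{11}\ge0$. We have $\|Z\|^2\ge T^2/i$, $\|Z_{11}\|\le u$ and $D\bullet Z=2T-u$. Therefore

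$$f(Z)\ge\chi_i(T)+u\Big(\tfrac2r(r-2T)-1-\tfrac w2u\Big),\qquad \chi_i(T)=\frac r2+\frac{wT^2}{2i}+\frac{(r-2T)^2}r . \tag{10}$$

When $u=0$ and $T>0$, equality holds exactly for multiples of projectors of rank $i$. For $0\le i\le qr$ define

$$b_i=\frac2{1+8i/(rw)}>1,\qquad x_i=\frac{2b_i}w .$$

The unique minimizer of $\chi_i$ is $T=ix_i$, and there $\frac2r(r-2T)=b_i$.

We claim that $X_i=x_iP_i$ for $i\le qr$, where $P_i$ is a projector of rank $i$ with $P_iY=0$. This holds for $i=0$. If it holds for some $i<qr$, then

$$-\nabla f(X_i)=(1+b_i)Y+2b_i(I-Y-P_i).$$

Since $b_i>1$, the vector $v_i$ is orthogonal to the ranges of $Y$ and $P_i$. All candidates in the rank-1 update then have $u=0$, and by (10) the update returns $x_{i+1}(P_i+v_iv_i^T)$. Near this matrix the bracket in (10) is close to $b_{i+1}-1>0$. So the matrix is a local minimum among positive semidefinite matrices of rank at most $i+1$, and the nonlinear update keeps it. This proves the claim. None of these iterates equals $Y$. $\square$

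The constant $4$ in Theorem 1(a) cannot be replaced by a number below $1$. For small $\eta>0$ and large $n$, take

$$f(X)=\tfrac12\|X_{11}\|^2+\tfrac\kappa2\big(\|X\|^2-\|X_{11}\|^2\big)-\operatorname{Tr}X+\eta\operatorname{Tr}X_{11}.$$

With $Y$ and $P_i$ as above, $-\nabla f(P_i/\kappa)=(1-\eta)Y+(I-Y-P_i)$. The rank-1 updates therefore produce the stationary points $P_i/\kappa$, of value $-i/(2\kappa)$. Reaching $f((1-\eta)Y)=-(1-\eta)^2r/2$ takes at least $(1-\eta)^2\kappa r$ iterations.

Finally, the nonlinear update must be allowed to move the range of the iterate. Call a method a *span method* if each iteration adds to a subspace, initially $\{0\}$, one eigenvector for a positive eigenvalue of $-\nabla f(X_i)$, and then chooses $X_{i+1}$ with range in that subspace. This includes the rank-1 update alone and its fully corrective version, which is the semidefinite form of GECO. The next example adapts the tridiagonal function of Nesterov (2004).

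**Proposition 11.** *For every $n$ there is a quadratic with $\kappa\le25$ and a minimizer of rank one on which every span method has error at least $\frac12\,81^{-(i+1)}$ after $i<n$ iterations. Algorithm 1 solves it exactly within $100$ iterations.*

*Proof.* Let $A=3I-N$, where $N$ is the adjacency matrix of a path. The spectrum of $A$ lies in $[1,5]$. Put $y=A^{-1}e_1$ and $f(X)=\frac12\|A^{1/2}(X-yy^T)A^{1/2}\|^2$. Then $\nabla f(X)=AXA-e_1e_1^T$.

By induction, the $i$-th iterate of a span method has range in $\operatorname{span}(e_1,\dots,e_i)$. Hence $f(X_i)\ge\frac12y_{i+1}^4$. The Neumann series for $A^{-1}$ gives $y_j\ge3^{-j}$. The last statement is Theorem 1(a). $\square$

### 4.4. Proofs for the Applications

*Proof of Theorem 3.* For a unit vector $v$, the off-diagonal block of $vv^T$ has rank at most one and norm at most $\frac12$. So the lifted function satisfies (2) with $L/4$.

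Let $V$ and $W$ be the upper and lower blocks of the factor of an iterate $\hat X$. Put $X=VW^T$ and $G=\nabla g(X)$. Stationarity reads $GW=-\tau V$ and $G^TV=-\tau W$. If $\tau>0$, it follows that the factors are *balanced*, meaning $V^TV=W^TW$.

If $\tau=0$, we replace them, for the analysis only, by the balanced factors from a singular value decomposition of $X$. The new columns lie in the ranges of $V$ and $W$. Thus $f$, $\nabla f$ and stationarity are unchanged.

Let $\hat Y$ be the balanced lift of a matrix $M$ of rank at most $r$. It has rank at most $r$, and $f(\hat Y)=g(M)+\tau\|M\|_*$. Put $J=\operatorname{diag}(I,-I)$ and $E=\hat X-\hat Y$. Balance gives $\hat X\bullet J\hat XJ=\hat Y\bullet J\hat YJ=0$, so

$$\|E\|^2-4\|X-M\|^2=E\bullet JEJ=-2\,\hat X\bullet J\hat YJ\le0 .$$

Hence (3) holds at $\hat X$ with $\mu/4$, and so does (5). The proof of Theorem 1 applies with the same ratio $\kappa$. It remains to note that $\|X_k\|_*\le\frac12\operatorname{Tr}\hat X_k$. $\square$

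*Proof of Theorem 4.* At $X\in S_1$ the normalized function has gradient $\nabla f(X)-(\nabla f(X)\bullet X)I$. This has the same inner product with $Y-X$ as $\nabla f(X)$. Define $\lambda_i$ from this gradient. Then (5) holds, and since $\operatorname{Tr}Y=1$ we get $h_i\le\Phi_\mu(\lambda_i)\le\lambda_i$.

The rank-1 update ensures $h_{i+1}\le h_i-\beta\lambda_i+\beta^2C_f$ for every $\beta\in[0,1]$. The choice $\beta=1$ gives $h_2\le C_f$.

For $i\ge2$ let $\lambda_i'=\min\{\lambda_i,2C_f\}$. Since $\Phi_\mu(2C_f)\ge2C_f-\mu/2\ge C_f$, we still have $h_i\le\Phi_\mu(\lambda_i')$. The choice $\beta=\lambda_i'/(2C_f)$ gives $h_i-h_{i+1}\ge\lambda_i'^2/(4C_f)$. If $h_k>0$, Lemma 8 yields $(k-2)/(4C_f)<2r/\mu$, a contradiction. $\square$

*Proof of Theorem 5.* Put $h_i=g(x_i)-g(y)$ and $\lambda_i=\|\nabla g(x_i)\|_\infty$. Let $U_i$ be the part of the support of $y$ that has not been selected. The gradient vanishes on selected coordinates, and $x_i$ vanishes on the others. Strong convexity therefore gives

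$$h_i\le\sum_{j\in U_i}\Big(\lambda_i|y_j|-\tfrac\mu2y_j^2\Big)\le\Phi_\mu(\lambda_i),$$

where $\Phi_\mu$ is built from the $|y_j|$, with $r=s$ and $t=0$. Coordinate smoothness gives (7). If $h_k>0$, Lemma 8 yields $k<4\kappa s$. $\square$

*Proof of Theorem 6.* We use the inequality

$$\tfrac12\big(\|u+v\|_p^2+\|u-v\|_p^2\big)\le\|u\|_p^2+(p-1)\|v\|_p^2,$$

valid for $p\ge2$ (see Ball et al., 1994). It shows that $\beta\mapsto\|u+\beta v\|_p^2-(p-1)\beta^2\|v\|_p^2$ is concave. For $u\ne0$ with norming functional $F$, the tangent at $\beta=0$ gives

$$\tfrac12\|u+v\|_p^2\le\tfrac12\|u\|_p^2+\|u\|_pF(v)+\tfrac{p-1}2\|v\|_p^2 . \tag{11}$$

Fix an $s$-term sum $y=\sum_jy_j\psi_j$. Put $\varepsilon=\|z-y\|_p$ and $a_i=\|z-x_i\|_p$, and suppose that $a_k>2\varepsilon$. Then $a_i>2\varepsilon$ for all $i\le k$. Let $h_i=a_i^2/2$ and $\lambda_i=a_i\sup_j|F_i(\psi_j)|$. Applying (11) along the selected element gives

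$$h_i-h_{i+1}\ge\frac{\theta^2\lambda_i^2}{2B^2(p-1)} .$$

Let $U_i$ index the terms of $y$ that have not been selected. Since $x_i$ is a best approximation, $F_i$ vanishes on all selected elements. Hence $a_i=F_i(z)\le\varepsilon+F_i(y)$, and

$$h_i\le a_i(a_i-\varepsilon)\le\lambda_i\sum_{j\in U_i}|y_j| .$$

By Bessel's inequality and $\|\cdot\|_2\le\|\cdot\|_p$,

$$\sum_{j\in U_i}y_j^2\le\|y-x_i\|_p^2\le(a_i+\varepsilon)^2\le\tfrac92h_i .$$

As in the proof of Theorem 2, these two bounds give $h_i\le\Phi_{4/9}(2\lambda_i)$, with $r=s$ and $t=0$. Lemma 8 yields

$$\frac{k\theta^2}{8B^2(p-1)}<\frac{9s}2,$$

contrary to the choice of $k$. Thus $a_k\le2\varepsilon$, and we take the infimum over $y$. $\square$

## 5. Discussion

The hybrid algorithm has a better worst-case rank guarantee than either of its parts. Rank-1 updates alone, even with full correction, need a rank that grows with the accuracy. Local minimization alone can need a rank quadratic in $\kappa$. Together they reach the exact optimum in $\Theta(\kappa r)$ iterations in the worst case.

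Exact termination rests on a growth assumption. Condition (3) fails for matrix completion with unobserved entries and no quadratic regularizer, so Theorem 3 does not cover Laue's MovieLens experiments as they were run. We have not determined the best constant in Theorem 1(a), which lies between $1$ and $4$. Theorem 6 does not address the range $1<p<2$ of Temlyakov's question.
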